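# ON THE DISTRIBUTION OF THE RAYS IN THE IMPLICIT SPACE COVERING METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Tuy's implicit space covering method [20] searches a strictly convex body $C\subset\mathbb R^n$ along rays issuing from an interior point $w$. The rays pass through the vertices selected by an outer approximation of $C$. The method works because the points $u^1,u^2,\dots$ at which they leave $C$ are dense in $\partial C$ [20, Lemma 3]. Density says nothing about how the effort is shared out, and this leads to the following question:

(Q) What proportion of the rays does a given part of $\partial C$ receive? That is, how do the measures $\mu_k=\frac1k\sum_{j\le k}\delta_{u^j}$ behave as $k\to\infty$?

We assume that the initial polytope contains $C$ and that the separator, which selects the vertices, is regular in the sense of Section 2. The answer involves a measure $\Omega$ on $\partial C$ whose density is a weight times the square root of the generalized Gauss curvature.

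1) If $\Omega\ne0$, every cluster point of $\{\mu_k\}$ is proportional to $\Omega$ up to a factor of at most $2^{n-1}$. No smoothness is needed. The best factor is $2$ for $n=2$ and $3$ for $n=3$ (Sections 3–5).

2) If $n=2$ and $\Omega\neq0$, the rays become exactly equidistributed with respect to $\Omega$ when each is weighted by the square root of its separator value (Theorem 2). The corresponding statement in $\mathbb R^3$ is false, even for a smooth body (Theorem 4).

3) Without weights, convergence is exceptional in the plane. For a $C^3$ curve of positive curvature and either of Tuy's two distance separators, $\mu_k$ can converge only if $C$ is a disc centred at $w$ (Theorem 3).

4) In every dimension, for most bodies in the sense of Baire category, every Dirac measure on $\partial C$ is a cluster point of $\{\mu_k\}$ (Theorem 5).

Earlier work is discussed after the results to which it relates.

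## 2. ASSUMPTIONS AND NOTATION

Let $n\ge2$, $d=n-1$ and $w=0$, and let $\gamma$ be the gauge of $C$. Two assumptions are in force.

(I) $C$ is compact and strictly convex, $0\in\operatorname{int}C$, and $S_1\supset C$ is a polytope with no vertex on $\partial C$.

(II) The separator $\rho$ is *regular*. This means that it vanishes on $C$, that for some constant $M$

$$M^{-1}\le\frac{\rho(z)}{\gamma(z)-1}\le M\qquad(z\in S_1\setminus C),\tag{1}$$

and that for almost every $u\in\partial C$ the following limit exists:

$$q(u)=\lim_{z\to u,\ z\notin C}\frac{\rho(z)}{\gamma(z)-1}.\tag{2}$$

Write $p(u)$ for the distance from $0$ to the tangent hyperplane at $u$. The following separators, given here for $z\notin C$, are regular:

- $\rho_0(z)=\gamma(z)-1$, with $q=1$;
- $\rho_1(z)=\operatorname{dist}(z,C)$, with $q=p$;
- $\rho_2(z)=|z-z/\gamma(z)|$, with $q(u)=|u|$;
- $\rho_3(z)=f(z)$, with $q=p|\nabla f|$, where $C=\{f\le0\}$, $f$ is convex and differentiable, and $f(0)<0$.

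The last three are the separators I–III of [20]. We suppress the stopping test, so that the method takes the following form.

**Algorithm A.** At step $k=1,2,\dots$ choose a vertex $z^k$ of $S_k$ with the largest value of $\rho$, and put $u^k=z^k/\gamma(z^k)$. Choose $a^k$ with $\langle a^k,u^k\rangle=1=\max_C\langle a^k,\cdot\rangle$, and set $S_{k+1}=S_k\cap\{\langle a^k,\cdot\rangle\le1\}$.

Any sequence of such choices is called a *run*. Let $\sigma$ be surface measure on $\partial C$, and $\kappa$ the generalized Gauss curvature, which exists almost everywhere [18]. Define

$$d\Omega=(q/p)^{d/2}\kappa^{1/2}\,d\sigma.\tag{3}$$

For $\rho_0$ this is the centro-affine surface area, and for $\rho_1$ it is $\kappa^{1/2}d\sigma$. Finally, put

$$\varepsilon_k=\min_{j\le k}\rho(z^j),\qquad h_k=\sqrt{2\varepsilon_k},\qquad \nu_k=h_k^d\sum_{j\le k}\delta_{u^j}.\tag{4}$$

Convergence of measures is tested on continuous functions with compact support.

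We also need two classical constants [17]. Let $Z\subset\mathbb R^d$ be a convex body and let $R\to\infty$. The least number of unit balls covering $RZ$ is $(\alpha_d+o(1))\operatorname{vol}(RZ)$. The greatest number of points of $RZ$ at mutual distances at least $1$ is $(\beta_d+o(1))\operatorname{vol}(RZ)$. One has $\beta_d/\alpha_d\le2^d$ and

$$\alpha_1=\tfrac12,\quad\beta_1=1,\quad\alpha_2=2/\sqrt{27},\quad\beta_2=2/\sqrt3 .$$

## 3. DISTRIBUTION IN ARBITRARY DIMENSION

We work in *charts*. After an orthogonal change of coordinates, put $g(x)=\gamma(x,1)$ for $x\in\mathbb R^d$, and identify $x$ with $u(x)=(x,1)/g(x)\in\partial C$. The function $g$ is positive, convex and Lipschitz. Finitely many bounded parts of charts cover $\partial C$.

Define $g_k\le g$ in the same way from the gauge of $S_k$. The point $z\in\partial S_k$ on the ray through $(x,1)$ satisfies

$$\gamma(z)-1=\frac{g(x)-g_k(x)}{g_k(x)}.\tag{5}$$

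If $u^j=u(x_j)$ lies in the chart, the $j$-th cut is represented by the affine function

$$\ell_j(x)=\langle a^j,(x,1)\rangle=g(x_j)+\langle s_j,x-x_j\rangle,\qquad s_j\in\partial g(x_j).$$

Put $y_j=x_j+s_j$. Then $x_j=P(y_j)$, where $P=(\mathrm{id}+\partial g)^{-1}$. By [15], $P$ is $1$-Lipschitz and is the gradient of a convex function. It is proper, since $P(y)-y$ is bounded.

If $m\le k$ is an index with $\rho(z^m)=\varepsilon_k$, then (1), applied to the vertices of $S_m$, gives

$$S_k\subset S_m\subset(1+M\varepsilon_k)C.\tag{6}$$

LEMMA 1. *There is a constant $K$ such that, whenever $i<j$ and $u^i,u^j$ lie in the chart,*

$$\rho(z^j)\le K\langle x_j-x_i,s_j-s_i\rangle\le K|y_j-y_i|^2.\tag{7}$$

*Consequently $kh_k^d$ is bounded.*

Proof. Since $\ell_i\le g_j$, and $g_j\ge g_1$ is bounded away from zero, (1) and (5) give $\rho(z^j)\le K(g-\ell_i)(x_j)$. Moreover,

$$(g-\ell_i)(x_j)+(g-\ell_j)(x_i)=\langle x_j-x_i,s_j-s_i\rangle,$$

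and both terms on the left are nonnegative. This proves (7). The points $y_j$, $j\le k$, are therefore at least $h_k/\sqrt{2K}$ apart, so a bounded part of a chart contains $O(h_k^{-d})$ of the $x_j$. ∎

In particular $\varepsilon_k\to0$. Strict convexity and compactness give the following fact:

(∗) If $u\in\partial C$ and $\langle a^j,u\rangle\to1$ along some sequence of indices, then $u^j\to u$ along that sequence.

Together with (6), this recovers Tuy's result that the $u^j$ are dense.

By Alexandrov's theorem (see [18]), at almost every $x$ there is a positive semidefinite matrix $H=H(x)$ such that

$$\begin{aligned}g(x+v)&=g(x)+\langle\nabla g(x),v\rangle+\tfrac12\langle Hv,v\rangle+o(|v|^2),\\ s&=\nabla g(x)+Hv+o(|v|)\quad\text{uniformly for }s\in\partial g(x+v).\end{aligned}\tag{8}$$

Call $x$ *good* if (8) holds, the limit (2) exists at $u(x)$, and $u(x)$ is neither one of the $u^j$ nor a point of the finite set $\partial S_1\cap C$. Almost every $x$ is good.

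At a good point put $Q=qH/g$ and $\|v\|_Q=\langle Qv,v\rangle^{1/2}$. The distance from $u(x+v)$ to the tangent hyperplane at $u(x)$ equals $p\langle Hv,v\rangle/(2g)+o(|v|^2)$. Hence $Q$ is $q/p$ times the second fundamental form, and

$$d\Omega=\sqrt{\det Q}\;dx.\tag{9}$$

For a finite set $X\subset\mathbb R^d$ define the local density

$$F_{k,R}(X,x)=\frac{\#\,\big(X\cap B(x,Rh_k)\big)}{\operatorname{vol}B(0,R)} .$$

Let $X_k=\{x_j:j\le k\}$ and $Y_k=\{y_j:j\le k\}$.

LEMMA 2. *At every good point $x$,*

$$\liminf_{R\to\infty}\ \liminf_{k\to\infty}F_{k,R}(X_k,x)\ge\alpha_d\sqrt{\det Q(x)}.$$

Proof. We may suppose that $Q$ is positive definite. Take $m=m(k)$ as in (6). By (∗) and the definition of a good point, the facets of $S_1$ and the cuts made outside the chart stay a fixed amount below $g$ near $x$. So for large $k$ the function $g_m$ is, near $x$, the maximum of the $\ell_j$ with $j<m$. Put

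$$\xi_j=\frac{x_j-x}{h_k},\qquad E_j(\xi)=\frac{q(x)}{g(x)\varepsilon_k}\,(g-\ell_j)(x+h_k\xi).$$

Each $E_j$ is convex and nonnegative, and vanishes at $\xi_j$. Let $L=M+1$. By (5) and (6), $\min_{j<m}E_j\le L^2$ on any fixed bounded set once $k$ is large. By (8), uniformly in $j$ and for bounded $\xi,\xi'$,

$$0\le E_j\Big(\frac{\xi+\xi'}2\Big)=\frac{E_j(\xi)+E_j(\xi')}2-\frac{\|\xi-\xi'\|_Q^2}4+o(1).\tag{10}$$

Now take $\xi$ in a fixed ball. Choose $j<m$ such that $\xi$ belongs to the convex polyhedron

$$Z_j=\{\xi':\ \ell_j(x+h_k\xi')=g_m(x+h_k\xi')\}.$$

By (10), $E_j>L^2$ on the sphere $\|\xi'-\xi\|_Q=3L$. Thus neither $Z_j$ nor the convex set $\{E_j\le L^2\}$ meets this sphere. Both contain $\xi$, so both lie inside it. In particular $\xi_j$ is bounded, and $Z_j$ is a bounded polytope.

The vertices of $Z_j$ correspond to vertices $z$ of $S_m$. These satisfy $\rho(z)\le\varepsilon_k$ and tend to $u(x)$. By (2) and (5), $E_j\le1+o(1)$ at the vertices of $Z_j$, and by convexity also at $\xi$. Since $\xi_j$ is bounded, (8) gives $E_j(\xi)=\|\xi-\xi_j\|_Q^2+o(1)$.

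Hence the $Q$-balls of radius $1+o(1)$ about the $\xi_j$ cover any fixed ball. The assertion follows from the definition of $\alpha_d$. ∎

A similar pointwise upper bound for $X_k$ would not exclude concentration on a null set. We therefore estimate $Y_k$ instead.

LEMMA 3. *For almost every $y$,*

$$\limsup_{R\to\infty}\ \limsup_{k\to\infty}F_{k,R}(Y_k,y)\le\beta_d\sqrt{\det Q(Py)}\,\det P'(y),$$

*where the right side is read as $0$ if $Py$ is not good.*

Proof. For almost every $y$ the derivative $A=P'(y)$ exists and is symmetric positive semidefinite. Consider the indices $j\le k$ with $y_j=y+h_k\eta_j$ and $|\eta_j|\le R$. For these, $x_j=x+h_kA\eta_j+o(h_k)$, where $x=Py$.

Suppose that $x$ is good. Then these indices tend to infinity with $k$, so $z^j\to u(x)$ by (6). For two of them, $i<j$, we obtain from (2), (5) and (8)

$$\varepsilon_k\le\rho(z^j)\le\Big(\frac{q(x)}{g(x)}+o(1)\Big)(g-\ell_i)(x_j)=\varepsilon_k\big(\|A(\eta_j-\eta_i)\|_Q^2+o(1)\big).$$

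So the $\eta_j$ are $(1-o(1))$-separated in the seminorm $\|A\cdot\|_Q$. If this is a norm, the bound follows from the definition of $\beta_d$. If it is degenerate, $B(0,R)$ contains only $O(R^{d-1})$ separated points, and the left side is $0$.

The points that are not good form a null set. By the area formula, $\det A=0$ for almost every $y$ whose image is not good. For such $y$, (7) gives

$$\varepsilon_k/K\le\langle x_j-x_i,y_j-y_i\rangle=2\varepsilon_k\big(\langle A(\eta_j-\eta_i),\eta_j-\eta_i\rangle+o(1)\big).$$

Again the $\eta_j$ are separated in a degenerate seminorm, and the left side is $0$. ∎

THEOREM 1. *Under (I) and (II), in every run, the masses of the $\nu_k$ are bounded and every cluster point $\nu$ of $\{\nu_k\}$ satisfies*

$$\alpha_d\,\Omega\le\nu\le\beta_d\,\Omega.$$

*In particular, if $\Omega\ne0$, then $h_k$ is of exact order $k^{-1/d}$, and every cluster point of $\{\mu_k\}$ has a density $\varphi$ with respect to $\Omega$ such that*

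$$\operatorname{ess\,sup}\varphi\le\frac{\beta_d}{\alpha_d}\operatorname{ess\,inf}\varphi.$$

Proof. The masses are bounded by Lemma 1. Pass to a subsequence along which $\nu_k\to\nu$ and, in a given chart, $h_k^d\sum_{j\le k}\delta_{y_j}\to\tilde\nu$. Since $P$ is continuous and proper, it maps $\tilde\nu$ to the restriction of $\nu$ to the chart.

The measure $F_{k,R}(X_k,x)\,dx$ arises from $\nu_k$ by spreading each atom over a ball of radius $Rh_k$. For fixed $R$ it therefore tends to $\nu$ in the chart. Fatou's lemma, applied first in $k$ and then in $R$, together with Lemma 2 and (9), gives $\nu\ge\alpha_d\Omega$.

Likewise $F_{k,R}(Y_k,y)\,dy\to\tilde\nu$. By Lemma 1 these densities are uniformly bounded for $R\ge1$. Fatou's lemma for upper limits and Lemma 3 give

$$\tilde\nu\le\beta_d\sqrt{\det Q(Py)}\,\det P'(y)\,dy.$$

A good point $x$ has the single preimage $x+\nabla g(x)$ under $P$. Hence the area formula and (9) yield $\nu\le\beta_d\Omega$. The last assertions follow because $\nu_k=kh_k^d\mu_k$. ∎

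Thus, when $\Omega\neq0$, a closed set on which $\kappa=0$ almost everywhere receives a vanishing proportion of the rays, even if it has interior points in $\partial C$.

For smooth bodies, the link between polytopal approximation and coverings in the metric of the second fundamental form is classical [7]. Glasauer and Gruber [5] found the limit distribution for *best* approximating polytopes of such bodies. For adaptive methods, Kamenev [12] obtained the error order $k^{-2/d}$ for nonsmooth bodies, so the rate in Lemma 1 is of a known kind. The efficiency estimates of Kamenev and Efremov [4, 11] concern smooth bodies. As far as we know, all these estimates for adaptive methods count the total number of steps. Theorem 1 is local, and it gives the curvature constants without smoothness.

Three ideas in the proof are borrowed. Greedy selection produces a packing and a covering at once [6]. Adding the normal to the point is Dudley's device [3]. Almost everywhere expansions combined with dominated convergence were used by Schütt [19] for random polytopes.

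## 4. THE PLANE

Let $n=2$. We count the sides of $S_1$ that touch $C$ as cuts made before step 1; inequality (7) remains valid for them. The other sides of $S_1$ eventually become redundant, by (6).

From then on, the contact points divide $\partial C$ into arcs, and each arc carries one vertex of $S_k$, the intersection of the supporting lines at its ends. Every step splits one arc into two *children*. Put

$$t_j=\sqrt{8\rho(z^j)}.$$

THEOREM 2. *Assume (I), (II), $n=2$ and $\Omega\ne0$. Then, in every run,*

$$\frac1{\log_2k}\sum_{j\le k}t_j\,\delta_{u^j}\longrightarrow\Omega.$$

Proof. It suffices to use a test function $\varphi$ with compact support in a chart. Choose a late step $k_0$, and an interval $Y$ between two points $y_i$ present at that step, such that $P(Y)$ contains the support of $\varphi$ in its interior.

Each later step $j$ with $y_j\in Y$ splits an interval $J_j$ between two consecutive earlier points $y_i$. Summing over these steps only, put

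$$T_k(y)=\sum_{j\le k,\ y\in J_j}\frac{t_j}{|J_j|}.$$

The lengths of the $P(J_j)$ tend to $0$, because the $x_j$ are dense. Hence $\sum_{j\le k}t_j\varphi(x_j)$ differs from $\int_Y\varphi(Py)T_k(y)\,dy$ by $O(1)+o(\int_YT_k)$. It is therefore enough to show that $T_k/\log_2k$ is uniformly bounded and that, almost everywhere,

$$T_k(y)/\log_2k\to\sqrt{Q(Py)}\,P'(y).\tag{11}$$

For an interval $J$ write $\Delta x(J)=|P(J)|$ and $\Delta s(J)=|J|-|P(J)|$. Both are additive and nonnegative. By (7), either child $J'$ of $J_j$ satisfies

$$2h_k\le t_j\le K'\sqrt{\Delta x(J')\,\Delta s(J')}\le K'|J_j|\qquad(j\le k).\tag{12}$$

Fix $y$ different from all the $y_i$. The intervals $J_j$ containing $y$ are nested, and their children not containing $y$ have disjoint interiors. Those $J_j$ with $2^{-m-1}<|J_j|\le2^{-m}$ lie in $U_m=[y-2^{-m},y+2^{-m}]$. By (12) and the Cauchy–Schwarz inequality, their total contribution to $T_k(y)$ is at most

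$$K'2^{m+1}\sqrt{\Delta x(U_m)\,\Delta s(U_m)}.$$

This quantity is at most $2K'$, and it tends to $0$ as $m\to\infty$ if $P'(y)\in\{0,1\}$. By (12) and Theorem 1, only $\log_2k+O(1)$ values of $m$ occur. This proves the uniform bound, and shows that $T_k(y)/\log_2k\to0$ when $P'(y)\in\{0,1\}$.

Now $P'(y)=0$ for almost every $y$ whose image is not good, while $P'(y)=1/(1+H)$ if $x=Py$ is good. So it remains to prove (11) when $x$ is good and $H>0$.

In this case the intervals $P(J_j)$ containing $x$ shrink to $x$. Let $\Delta$ be the length of one of them. By (8), the supporting lines at its ends meet within $o(\Delta)$ of its midpoint, at depth $(H/8+o(1))\Delta^2$ below $g$. Hence $t_j=(\sqrt Q+o(1))\Delta$, and the terms of $T_k(y)$ tend to $\sqrt Q\,P'(y)$.

It also follows that the $i$-th interval containing $y$ has separator value $4^{-i(1+o(1))}$. The last one split by step $k$ has value at least $\varepsilon_k$. The next has its vertex in $S_{k+1}$, so its value is at most $M^2\varepsilon_k$, by (1) and (6). The number of terms in $T_k(y)$ is thus

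$$(1+o(1))\log_4(1/\varepsilon_k)=(1+o(1))\log_2k,$$

which proves (11). ∎

To study the unweighted measures we add a smoothness assumption.

(III) $\partial C$ is of class $C^3$ with $\kappa>0$, the limit (2) exists everywhere, and $q$ is of class $C^1$.

On such a curve the conditions on $q$ hold for $\rho_0,\rho_1,\rho_2$, and for $\rho_3$ if $f\in C^2$. For a short arc $I$ write $|I|=\Omega(I)$, and put $t(I)=\sqrt{8\rho(z)}$, where $z$ is its vertex.

LEMMA 4. *Assume (III). Uniformly as $|I|\to0$, we have $t(I)=(1+o(1))|I|$. Moreover, the signed $\Omega$-distance from the $\Omega$-midpoint $u$ of $I$ to the point at which $I$ is split equals $(\psi(u)+o(1))|I|^2$, where*

$$\psi=\frac1{48}\,\frac d{d\Omega}\log\frac{\kappa}{(pq)^3}.$$

Proof. By compactness the convergence in (2) is uniform, so the first assertion follows as in the preceding proof.

Let $I=[c-\Delta/2,c+\Delta/2]$ in a chart. Integration by parts shows that the tangents at the ends meet over the point $x^*$ with $\int_I(x-x^*)g''(x)\,dx=0$. Thus

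$$x^*=c+\tfrac1{12}(\log g'')'(c)\,\Delta^2+o(\Delta^2).$$

By (9), $d\Omega=\omega\,dx$ with $\omega=(qg''/g)^{1/2}$. The $\Omega$-midpoint is therefore

$$c+\tfrac18(\log\omega)'(c)\,\Delta^2+o(\Delta^2).$$

The difference of the two points is $\frac1{48}\big(\log(g''g^3/q^3)\big)'(c)\,\Delta^2+o(\Delta^2)$. Finally, for $u(x)=(x,1)/g(x)$ we have

$$\frac{\kappa}{p^3}=\frac{|\det(u',u'')|}{|\det(u,u')|^3}=g''g^3.$$

Multiplying the difference by $\omega$ gives the assertion. ∎

Choose a step after which every child has at most $2/3$ of the length of its parent and a smaller value of $t$. Call the arcs present at that step generation $0$. Ignoring the countably many endpoints, let $I_m(u)$ be the arc of generation $m$ containing $u$.

By Lemma 4, $2|I_{m+1}(u)|/|I_m(u)|=1+O((2/3)^m)$. Hence

$$\lambda(u)=\lim_{m\to\infty}2^m|I_m(u)|$$

exists uniformly and lies between two positive constants. An arc $I$ of generation $m$ has $2^{m'-m}$ descendants in generation $m'$. So the integral of $(2^{m'}|I_{m'}(u)|)^{-1}$ over $I$ is $2^{-m}$, and in the limit

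$$\int_I\frac{d\Omega}\lambda=2^{-m}.\tag{13}$$

Put $\theta=\log_2\lambda \pmod 1$, and let $\operatorname{fr}$ denote the fractional part.

LEMMA 5. *Assume (III), and let $s$ be such that $\theta\not\equiv s \pmod 1$ almost everywhere. Put $\eta_i=2^{s-i}$, and let $k_i$ be the last step with $t_{k_i}>\eta_i$. Then*

$$\eta_i\sum_{j\le k_i}\delta_{u^j}\longrightarrow2^{\operatorname{fr}(s-\theta)}\,\Omega.$$

Proof. From generation $0$ on, the sequence $t_k$ is nonincreasing. So after step $k_i$ the arc containing $u$ is the first $I_m(u)$ with $t(I_m(u))\le\eta_i$.

We have $t(I_m(u))=(1+o(1))2^{-m}\lambda(u)$. If $\theta(u)\not\equiv s$ and $i$ is large, it follows that $m=\lceil\log_2\lambda(u)-s+i\rceil$. Therefore

$$\eta_i/|I_m(u)|\to2^{\operatorname{fr}(s-\theta(u))}.$$

These ratios are uniformly bounded, since the parent arc has $t>\eta_i$. Spread each atom uniformly, with respect to $\Omega$, over the arc that follows it, and apply dominated convergence. ∎

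We shall use the following case of Andrews' classification of homothetically shrinking curves ([1], with exponent $1/6$; see also [13, Theorem 1.1]): *a positive $2\pi$-periodic function $v$ for which $v^6(v+v'')$ is a positive constant is itself constant.*

THEOREM 3. *Let $n=2$ and assume (I)–(III). If $\mu_k$ converges in some run, then $\kappa/(pq)^3$ is constant on $\partial C$. Moreover:*

(a) *for $\rho_1$, and likewise for $\rho_2$, an initial polygon and a run with convergent $\mu_k$ exist if and only if $C$ is a disc centred at $w$;*

(b) *for $\rho_0$, they exist if and only if $C$ is an ellipse centred at $w$.*

Proof. Suppose that $\mu_k$ converges. Then the limits in Lemma 5, which exist for all but countably many $s$, are proportional to one another.

For two admissible values $s<s'<s+1$, the ratio of the two densities is $2^{s'-s-1}$ where $\theta\in(s,s')$ modulo $1$, and $2^{s'-s}$ elsewhere. So the set where $\theta\in(s,s')$ has either zero or full measure. The circle can be divided into arbitrarily short intervals of this kind, and hence $\theta$ is constant almost everywhere.

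Thus, outside a null set, the ratio of any two values of $\lambda$ is a power of $2$. On every arc $I$ of sufficiently high generation, $\sup\lambda<2\inf\lambda$. So $\lambda$ is constant almost everywhere on $I$, and by (13) the two children of $I$ have equal length. Lemma 4 now gives $\psi=0$, which is the first assertion.

For $\rho_1$ we have $q=p$. If $v$ is the support function of $C$, then $p=v$ and $1/\kappa=v+v''$. So $v^6(v+v'')$ is constant.

For $\rho_2$ take $v(\vartheta)=\gamma(\cos\vartheta,\sin\vartheta)$. Then $q=1/v$ and $\kappa/p^3=v^3(v+v'')$, so again $v^6(v+v'')$ is constant. In both cases Andrews' theorem shows that $C$ is a disc centred at $0$.

For $\rho_0$, the function $g''g^3$ is constant in every chart, so $(g^2)'''=2(g''g^3)'/g^2=0$. Hence $\gamma^2$ is a quadratic form on every open half-plane, and therefore on the plane.

Conversely, let $C$ be a centred disc and $S_1$ a circumscribed square. Every step bisects a longest arc, and any longest arc may be chosen. We may therefore follow the van der Corput sequence, which is uniformly distributed. For $\rho_0$, a linear map carries this run to a run for any centred ellipse. ∎

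Remark 1. If the arcs of each generation of the disc are split in cyclic order instead, some cluster points of $\{\mu_k\}$ have a density taking two values in the ratio $2$. So the factor $\beta_1/\alpha_1=2$ in Theorem 1 is attained.

Remark 2. Part (b) is false for $C^1$ curves. Stretch the upper half of the disc vertically by the factor $2$. The van der Corput run starting from the square with sides parallel to the axes is carried to a run for the new body, and its $\mu_k$ converge.

In the plane Algorithm A is a nonlinear relative of Kakutani's procedure [9], which splits a longest interval in a fixed ratio. Here an interval is split at the barycentre of $g''$, as in Dubins' construction [2]. The closest result to Theorem 2 known to us is due to Kalinin, Lupercio and Shkolnikov [10]. They recover the equiaffine length of a smooth convex curve from a series over cuts with rational normals. Their normals are prescribed arithmetically, whereas our cuts depend on the curve, which need not be smooth.

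## 5. AN EXAMPLE IN THREE DIMENSIONS

For $n=3$ the weight corresponding to $t_j$ is $\rho(z^j)$ itself. We construct a run, with $\rho=\rho_0$, that can be followed exactly on two caps.

Consider the two spheres of diameter $1$ centred at $(0,0,\pm\frac12)$. Let $C$ be a $C^\infty$ body of positive curvature whose boundary coincides with them near $(0,0,\pm1)$. To obtain one, rotate a plane oval that is symmetric in both axes, has height $2$, and has radius of curvature $\frac12$ near its top and bottom. In each of the two charts $(x,\pm1)$ we then have, for some $R>0$,

$$g(x)=1+|x|^2\qquad(|x|\le3R).$$

Put $W(x)=(1+|x|^2)^{-1/2}$, also written $W(|x|)$, and take $R$ so small that $W>3/4$ on these caps. By (9), $d\Omega=2W^2dx$ there. Write $B_r$ for the closed disc $|x|\le r$.

In the upper chart let $\Lambda_0$ be a square lattice and put $b=2$. In the lower chart let it be an equilateral triangular lattice and put $b=3$. In both cases let the cells (squares or triangles) have a small circumradius $r_0$.

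Obtain $\Lambda_{m+1}$ from $\Lambda_m$ by adding the centres of all cells. Then $\Lambda_m$ is similar to $\Lambda_0$, its cells have circumradius $r_m=r_0b^{-m/2}$, and the minimal distance of $\Lambda_{m+1}$ is $r_m$. The lattice $\Lambda_m$ has $e_b/r_m^2$ points per unit area, where $e_2=\frac12$ and $e_3=2/\sqrt{27}$.

If $x$ lies in a cell of $\Lambda_m$ with centre $c$ and vertex set $V$, then

$$\operatorname{dist}(x,V\cup\{c\})\le r_{m+1},\qquad\operatorname{dist}(x,V)\le r_m-\tfrac18|x-c|.\tag{14}$$

Both inequalities are checked on the triangle formed by $c$, a vertex $v$ and the midpoint of an adjacent side. For the first, cut this triangle by the perpendicular bisector of $[c,v]$. For the second, write $x=c+\tau(x'-c)$ with $x'$ on the half-side and $0\le\tau\le1$. Then $|x-c|\le\tau r_m$ and $|x-v|\le(1-\tau)r_m+\tau\frac{\sqrt3}2r_m$.

Let $S_1$ be bounded by the tangent planes at the points of $\Lambda_0\cap B_{3R}$ in both charts, and at finitely many points outside the caps.

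Put $\Phi_k=(1-g_k/g)^{1/2}$, which is a function of the direction alone. Since $\gamma$ attains its maximum over $S_k$ at a vertex, step $k$ selects a direction maximizing $\Phi_k$ among *all* directions. The maximum $\phi_k$ is nonincreasing and tends to $0$, and $\rho(z^k)=\phi_k^2/(1-\phi_k^2)$.

LEMMA 6. *If $r_0$ is small enough, then in every run and in either chart the points selected in $B_R$ are exactly those of the sets $(\Lambda_{m+1}\setminus\Lambda_m)\cap B_R$, $m\ge0$. A point $c$ of the $m$-th set is selected at a step with $\phi_k=r_mW(c)$.*

Proof. Let $\Gamma_k$ be the set of contact points of $S_k$ in the cap. A cut at a point $x_j$ of the cap satisfies $(g-\ell_j)(x)=|x-x_j|^2$ on the cap. By strict convexity, cuts made outside the cap stay below $g$ on $B_{2R}$ by a fixed amount, independent of $r_0$. So for small $r_0$,

$$\Phi_k(x)=W(x)\operatorname{dist}(x,\Gamma_k)\qquad(x\in B_{2R}).$$

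Put $R_0=2R$ and $R_{m+1}=R_m-4r_m$. Take $r_0<1/8$ so small that all $R_m>R$. Let $k_m$ be the first $k$ with $\phi_k\le r_m$. We show by induction that

$$\Gamma_{k_m}\cap B_{R_m}=\Lambda_m\cap B_{R_m}.\tag{15}$$

For $m=0$ this holds because $\Phi_1\le r_0$ on $B_{2R}$.

Assume (15), and put $R'=R_m-3r_m$ and $\tau=r_mW(R')$. Note that $\tau>r_{m+1}$. We claim that each step $k\ge k_m$ with $\phi_k\ge\tau$ selects either a direction outside $B_{R_m-r_m}$, or a cell centre of $\Lambda_m$ lying in $B_{R'}$.

Suppose that this is true of the earlier such steps. Then $\Gamma_k\cap B_{R_m-r_m}\subset\Lambda_{m+1}$, so

$$\Phi_k(c)=r_mW(c)\quad\text{for every cell centre }c\in B_{R'+r_m}\setminus\Gamma_k.\tag{16}$$

Let step $k$ select $x\in B_{R_m-r_m}$. By (15), $\tau\le\Phi_k(x)\le r_mW(x)$, so $x\in B_{R'}$. Let $c$ be the centre of a cell containing $x$. The vertices of this cell belong to $\Gamma_k$. If $c$ did too, (14) would give $\Phi_k(x)\le r_{m+1}<\tau$. So (16) applies to $c$. Since $\log W$ is $1$-Lipschitz, (14) yields

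$$r_m(1-|x-c|)\,W(x)\le\Phi_k(c)\le\Phi_k(x)\le\big(r_m-\tfrac18|x-c|\big)W(x).$$

As $r_m<1/8$, this forces $x=c$. The claim is proved, and $\phi_k=r_mW(c)$.

When $\phi_k$ first falls below $\tau$, (16) shows that all cell centres in $B_{R'}$ have been selected. From then on $\Phi_k\le r_{m+1}$ on $B_{R'-r_m}=B_{R_{m+1}}$. So nothing more is selected there before step $k_{m+1}$. This gives (15) for $m+1$ and proves the lemma. ∎

THEOREM 4. *There are a body $C\subset\mathbb R^3$ with $C^\infty$ boundary of positive curvature and a polytope $S_1$ such that every run with the separator $\rho_0$ has the following properties.*

(a) *The sequence $\mu_k$ diverges, and some cluster point of $\{\nu_k\}$ has an $\Omega$-density with essential infimum $\alpha_2$ and essential supremum $\beta_2$.*

(b) *The measures $(\ln k)^{-1}\sum_{j\le k}\rho(z^j)\delta_{u^j}$ converge on two open caps to two different multiples of $\Omega$, with coefficients*

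$$\frac1{4\ln2}=0.3606\ldots\qquad\text{and}\qquad\frac2{\sqrt{27}\,\ln3}=0.3503\ldots$$

Proof. (a) Work in the lower chart and fix $0<r<R$. Let $k$ be the last step with $\phi_k\ge r_mW(r)$. By Lemma 6, after this step the contact points in $B_R$ are those of $\Lambda_{m+1}$ inside $B_r$ and those of $\Lambda_m$ outside it. Also $h_k^2=(2+o(1))r_m^2W(r)^2$ as $m\to\infty$, because there are cell centres in $B_r$ within $O(r_m)$ of its boundary.

Along these steps, $\nu_k$ therefore converges on the interior of $B_R$ to the measure with $\Omega$-density

$$3e_3\frac{W(r)^2}{W(x)^2}\quad(|x|<r),\qquad e_3\frac{W(r)^2}{W(x)^2}\quad(|x|>r).$$

On the two sides of the circle $|x|=r$ this density tends to $3e_3=\beta_2$ and to $e_3=\alpha_2$. By Theorem 1 these are the extreme values. Different values of $r$ give limits that are not proportional, so $\mu_k$ diverges.

(b) The set $\Lambda_{m+1}\setminus\Lambda_m$ has $(b-1)e_b/r_m^2$ points per unit area. By Lemma 6, its points in $B_R$ carry the weights $(1+o(1))r_m^2W^2$. As $m\to\infty$, their weighted sum tends to

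$$(b-1)e_bW^2dx=\tfrac12(b-1)e_b\,\Omega.$$

By Theorem 1, $\phi_k^2$ is of exact order $1/k$. So $\log_bk+O(1)$ of these sets are completed by step $k$, and at most one more is begun. The limit on the interior of $B_R$ is thus $\frac{(b-1)e_b}{2\ln b}\,\Omega$, which gives the two stated values. ∎

Hence both constants of Theorem 1 are best possible for $n=3$, and Theorem 2 does not extend to $\mathbb R^3$.

On the two caps Algorithm A is a weighted farthest-point insertion. López García and Saff [14] showed that farthest-point sequences need not be uniformly distributed, and Pronzato and Zhigljavsky [16] described the self-reproducing square pattern in the unit square. Lemma 6 shows that the square and triangular patterns can persist in a single run on a closed convex surface, whatever happens on the rest of it.

## 6. TYPICAL BODIES

We turn to the role of the hypothesis $\Omega\ne0$. The convex bodies with $0$ in their interior form a Baire space under the Hausdorff metric. *Most* bodies means all outside a set of first category. Most bodies are smooth and strictly convex [18, Theorem 2.7.1], so their rays are dense.

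THEOREM 5. *Let $n\ge2$. Most bodies $C$ have the following property. For every initial polytope $S_1\supset C$, every regular separator, every run and every $u\in\partial C$, the measure $\delta_u$ is a cluster point of $\{\mu_k\}$.*

Proof. Fix a nonempty open set $U$ of directions and an integer $N\ge1$. Consider only runs in which $M\le N$ and $S_1$ has at most $N$ facets. In this proof we allow runs on bodies that are not strictly convex.

The polytopes $C_1$ having a vertex $v$ with direction in $U$ are dense. Given one, let $F$ be the number of its proper faces and put $k=NF$. Round it off in a small neighbourhood of $v$, all of whose directions lie in a compact subset of $U$. This gives a body $C_0$ that is not a polytope.

We claim that, for all $C$ sufficiently close to $C_0$, at most $F$ of the first $k$ rays have directions outside $U$.

A convex body that is a limit of polytopes with at most $N+k$ facets is a polytope. So there is $\varepsilon>0$ such that, for $C$ near $C_0$, no polytope with at most $N+k$ facets lies between $C$ and $(1+\varepsilon)C$. Each $S_j$ with $j\le k$ then has a vertex at which $\gamma>1+\varepsilon$. By (1), $\gamma(z^j)\ge1+\varepsilon/N^2$, and therefore

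$$\langle a^i,u^j\rangle\le(1+\varepsilon/N^2)^{-1}\qquad(i<j\le k).\tag{17}$$

Suppose that the claim fails for a sequence of bodies tending to $C_0$. In the limit we obtain $F+1$ points of $\partial C_0$ with directions outside $U$, together with supporting functionals, still satisfying (17). Near these points $C_0$ coincides with $C_1$, so the functionals support $C_1$. Two of the points lie in the relative interior of the same face of $C_1$. A functional supporting $C_1$ at one of them equals $1$ on that whole face, which contradicts (17). The claim follows.

We have thus found an open dense set of bodies on which every run under consideration has a step $k\ge N$ such that at least $(1-1/N)k$ of the first $k$ rays have directions in $U$. Intersect these sets over all $N$ and all $U$ in a countable base. For a body in the intersection, any given run is covered for all large $N$. Letting $U$ shrink to the direction of $u$ and $N\to\infty$ completes the proof. ∎

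Irregular behaviour of the best approximation error for most convex bodies is a familiar theme [8]. Theorem 5 concerns instead the location of the cuts. On most bodies there are arbitrarily late moments at which the method has spent almost all its rays inside any prescribed narrow cone, although it eventually enters every cone.

Two questions are not settled here. We do not know whether the factor $\beta_d/\alpha_d$ is best possible for $n\ge4$, nor which smooth bodies admit a run with convergent $\mu_k$ when $n\ge3$.

## REFERENCES

[1] B. Andrews, *Classification of limiting shapes for isotropic curve flows*, J. Amer. Math. Soc., 16 (2003), 443–459.

[2] L. E. Dubins, *On a theorem of Skorohod*, Ann. Math. Statist., 39 (1968), 2094–2097.

[3] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), 227–236.

[4] R. V. Efremov and G. K. Kamenev, *A priori estimate for asymptotic efficiency of one class of algorithms for polyhedral approximation of convex bodies*, Zh. Vychisl. Mat. Mat. Fiz., 42 (2002), 23–32 (in Russian).

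[5] S. Glasauer and P. M. Gruber, *Asymptotic estimates for best and stepwise approximation of convex bodies III*, Forum Math., 9 (1997), 383–404.

[6] T. F. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoret. Comput. Sci., 38 (1985), 293–306.

[7] P. M. Gruber, *Asymptotic estimates for best and stepwise approximation of convex bodies I*, Forum Math., 5 (1993), 281–297.

[8] P. M. Gruber, *Baire categories in convexity*, in Handbook of Convex Geometry, North-Holland, 1993, 1327–1346.

[9] S. Kakutani, *A problem of equidistribution on the unit interval [0,1]*, Lecture Notes in Mathematics 541, Springer, 1976, 369–375.

[10] N. Kalinin, E. Lupercio and M. Shkolnikov, *Residues of a tropical zeta function for convex domains*, arXiv:2604.21709 (2026).

[11] G. K. Kamenev, *The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes*, Comput. Math. Math. Phys., 33 (1993), 709–716.

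[12] G. K. Kamenev, *Efficient algorithms for approximation of nonsmooth convex bodies*, Comput. Math. Math. Phys., 39 (1999), 423–427.

[13] H. Li and Y. Wan, *Classification of solutions for the planar isotropic $L_p$ dual Minkowski problem*, arXiv:2209.14630 (2022).

[14] A. López García and E. B. Saff, *Asymptotics of greedy energy points*, Math. Comp., 79 (2010), 2287–2316.

[15] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), 273–299.

[16] L. Pronzato and A. Zhigljavsky, *Quasi-uniform designs with optimal and near-optimal uniformity constant*, arXiv:2112.10401 (2021).

[17] C. A. Rogers, *Packing and Covering*, Cambridge University Press, 1964.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[19] C. Schütt, *Random polytopes and affine surface area*, Math. Nachr., 170 (1994), 227–249.

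[20] H. Tuy, *An implicit space covering method with applications to fixed point and global optimization problems*, Acta Math. Vietnam., 12, no. 2 (1987).
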